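# How Many Random Bits Does It Take to Escape Saddle Points?

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed gradient descent finds an $\epsilon$-second-order stationary point almost as fast as gradient descent makes the gradient small. We show that the two tasks differ exponentially in the amount of symmetry breaking they require. In dimension $d\ge \mathrm{poly}(1/\epsilon)$, every algorithm built from derivative evaluations, continuous operations, random bits and branches must use $\Omega(\epsilon^{-3/2}\log d)$ random bits and branches in total, however many derivatives it evaluates. A gradient method without branches attains this bound, whereas $O(\log(1/\epsilon))$ bits suffice for a small gradient.

In particular, perturbed gradient descent with a fixed schedule and a shorter seed needs $d^{\Omega(\epsilon^{-3/2})}$ iterations in the worst case. The proof combines Brouwer's theorem with a family of smooth functions whose approximate local minima avoid the places where a given probability measure concentrates.

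## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ have an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, with $f(0)-\inf f\le\Delta$. A point $x$ is an *$\epsilon$-second-order stationary point* if

$$\|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}.$$

Jin, Ge, Netrapalli, Kakade and Jordan (2017) proved that gradient descent with occasional random perturbations finds such a point in $\tilde O(\ell\Delta/\epsilon^2)$ iterations. Measured in iterations, saddle points thus cost only logarithmic factors.

Their proof asks very little of each perturbation. If two points near a saddle differ slightly along the most negative eigenvector, at least one of them escapes. This suggests that a short list of perturbations should suffice, and indeed $O(\log d)$ random bits are enough to pass one saddle. A run, however, may meet about

$$N:=\Delta\sqrt\rho\,/\,\epsilon^{3/2}$$

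saddles. If they were fixed in advance, a union bound would let us reuse the same bits for all of them. But which saddle comes next depends on the earlier perturbations. We therefore ask: **can one short random seed serve for all the saddle points of a run?**

A program can also break symmetry by comparing numbers, for instance when it picks a pivot in a Hessian. We count both random bits (*coins*) and branching decisions (*tests*), and show that $\Theta(N\log d)$ of them are necessary and sufficient. Recycling saves at most a constant factor.

### 1.1 Our Contributions

- For $d\ge N^3$, every algorithm has an input on which every successful run uses $\Omega(N\log d)$ coins and tests (Theorem 1 and Corollary 2). Running time and oracle calls are unrestricted.
- A gradient method with no tests succeeds with $O(N\log d)$ coins and $\tilde O(\ell\Delta/\epsilon^2)$ gradients (Theorem 3). It is assembled from known ingredients; the lower bound is the main result.
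- If scheduled perturbations are generated from a seed of $o(N\log d)$ bits, there is a function on which no seed reaches a solution in $d^{\Omega(N)}$ iterations (Corollary 4).
- The factor $\log d$ comes from a smooth "crowding function" with dimension-free derivative bounds. It lowers the probability mass allowed near a solution by a factor $d^{\Omega(1)}$ for each $O(\sqrt{\epsilon^3/\rho})$ of function value (Section 5).

### 1.2 Related Work

| Work | Resource | Lower bound |
|---|---|---|
| Simchowitz et al. (2017) | Queries for an eigenvector | $\Omega(\log d)$ |
| H. Zhang et al. (2026) | Gradient queries | $\Omega(\epsilon^{-7/4})$ |
| Folklore; see Dragomir et al. (2026) | Coins, given $T$ queries and free tests | $\log_2(d/T)-O(1)$ |
| **This work** | Coins and tests, given free queries | $\Omega(\epsilon^{-3/2}\log d)$ |

**Query complexity:** Carmon et al. (2020) proved lower bounds for stationary points using chains of gated variables, and our functions are also such chains. H. Zhang et al. (2026) obtained the sharp randomized bound for small gradients under a Lipschitz Hessian. For second-order points, C. Zhang and Li (2021) gave an upper bound of $\tilde O(\epsilon^{-7/4}\log d)$. These results place no limit on randomness.

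**The need for randomness:** Du et al. (2017) showed that randomly initialized gradient descent can take exponential time. Deterministic algorithms need $\Omega(d)$ gradients or Hessian-vector products to pass a saddle; Dragomir et al. (2026) give a proof. Running all seeds in turn yields the third row of the table. That bound concerns a single saddle, and we know of no earlier bound on seed length that grows with $1/\epsilon$. Hoza and Klivans (2018) study the reuse of randomness in adaptive estimation.

**Topological methods:** Counting branches while continuous operations are free goes back to Smale (1987). Fixed-point arguments also give lower bounds in replicable learning (Chase et al., 2023; Dixon et al., 2023).

**Kernel methods:** Our crowding function is one minus a Gaussian-process posterior variance, a relative of the regularized Christoffel function (Pauwels et al., 2018). We use product features as in Stoudenmire and Schwab (2016), and the random Fourier features of Rahimi and Recht (2007).

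## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean or the induced operator norms. We write $\nabla^j$ for the $j$-th derivative and $\partial_u$ for a directional derivative. For $j\le4$, polarization bounds $\|\nabla^jF\|$ by a constant times $\sup_{\|u\|=1}\|\partial_u^jF\|$. For $x\ne0$ we put $\hat x=x/\|x\|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal F=\mathcal F(\ell,\rho,\Delta)$ be the function class of Section 1, with the topology of locally uniform convergence of $f$, $\nabla f$ and $\nabla^2f$. A *solution* of $f$ is an $\epsilon$-second-order stationary point. Put $\kappa=\ell/\sqrt{\rho\epsilon}$. Replacing $f$ by $\rho^{1/2}\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\,\cdot)$, we assume in the appendices that

$$\rho=\epsilon=1,\qquad \ell=\kappa,\qquad\Delta=N.\tag{1}$$

### 2.2 Coins and Tests

**Definition 1.** An *algorithm* is a binary tree with two kinds of internal node. At a *coin*, the run moves to a uniformly random child. At a *test*, it moves to a child determined by $f$ in an arbitrary way. Each leaf $s$ has an output map $A_s:Y_s\to\mathbb R^d$, which is continuous on the set $Y_s\subseteq\mathcal F$ of functions that can reach $s$.

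This covers every program in exact arithmetic that evaluates derivatives, applies continuous operations, compares numbers and flips fair coins. Linear solves, normalization of nonzero vectors and maxima are free. Selecting an index among $K$ possibilities costs $\lceil\log_2K\rceil$ tests.

Small gradients are cheap in this model. Gradient descent with step $1/\ell$ satisfies $\sum_t\|\nabla f(x_t)\|^2\le2\ell\Delta$. Hence a random one of its first $2^B\ge6\ell\Delta/\epsilon^2$ iterates has gradient norm at most $\epsilon$ with probability at least $2/3$. This takes $\log_2(\ell\Delta/\epsilon^2)+O(1)$ coins and no tests.

## 3 Main Result

We show that it takes exponentially many continuous rules to supply a solution for every function.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $d,\kappa,N\ge C$. Put*

$$\Lambda=c\,\min\{N,d^{1/3}\}\log d.$$

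*Let $Y_1,\dots,Y_M$ be any subsets of $\mathcal F$, with $M\le2^\Lambda$, and let each $A_s:Y_s\to\mathbb R^d$ be continuous. Then there is a $C^\infty$ function $f\in\mathcal F$ such that, for every $s$ with $f\in Y_s$, the point $A_s(f)$ is not a solution of $f$.*

A binary tree has at most $2^\Lambda$ leaves of depth at most $\Lambda$, which gives the following.

**Corollary 2.** *Under the same conditions, every algorithm has an input $f\in\mathcal F$ on which every run with at most $\Lambda$ coins and tests fails.*

The condition $\kappa\ge C$ is, up to a constant, the condition $\epsilon\le\ell^2/\rho$ of Jin et al. (2017). We have not optimized the constants. The proof uses continuity only along a family of smooth functions whose derivatives all vary continuously, so derivative oracles of any order are covered.

### 3.1 A Matching Algorithm

The next algorithm finds negative curvature by power iteration on gradient differences and then steps with a random sign. These devices are due to Xu et al. (2018), Allen-Zhu and Li (2018), and C. Zhang and Li (2021). We arrange them so that no comparison is needed, and use the units (1).

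> **Algorithm 1: Descent without tests**
>
> Set $\eta=\frac1{2\kappa}$, $\beta=\frac1{100\sqrt{d\kappa}}$, $T_1=\lceil2\kappa\rceil$, $T_2=\lceil\frac3\eta\log\frac1\beta\rceil$, $h=\frac{\beta}{\eta T_2}$ and $x=0$. Let $J$ be the least power of two with $J\ge3000N$. For $j=1,\dots,J$:
>
> 1. Repeat $x\leftarrow x-\eta\nabla f(x)$ for $T_1$ steps, and record $\bar x_j=x$.
> 2. Draw $\xi\in\{\pm d^{-1/2}\}^d$ with 4-wise independent uniform signs, and set $v=\xi$.
> 3. With $\tilde H(v)=(\nabla f(x+hv)-\nabla f(x))/h$, repeat $T_2$ times: replace $v$ by $v-\eta\tilde H(v)$ and normalize it.
> 4. Set $\alpha=\max\{0,-\langle v,\tilde H(v)\rangle-h/2\}$ and $x\leftarrow x\pm\alpha v$, with a random sign.
>
> Return $\bar x_j$ for a uniformly random $j$.

**Theorem 3.** *Let $d\ge2$ and $\kappa,N\ge1$. Algorithm 1 uses no tests, $O(N\log d)$ coins and $O(\ell\Delta\epsilon^{-2}\log(d\kappa))$ gradients. For every $f\in\mathcal F$, it returns a solution with probability at least $2/3$.*

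Thus the optimal number of coins and tests is $\Theta(N\log d)$ when $d\ge N^3$ and $\kappa,N\ge C$. The same is true for tests alone, since binary search over the seeds finds a successful one with one test per coin.

## 4 Example — Perturbed Gradient Descent with a Short Seed

Consider the meta-algorithm of Jin et al. (2017):

$$x_{t+1}=x_t'-\eta\nabla f(x_t'),\qquad x'_t=\begin{cases}x_t+\xi_t&\text{if the perturbation condition holds,}\\x_t&\text{otherwise.}\end{cases}$$

Suppose $x_0$ and the vectors $\xi_t$ are produced from a $B$-bit seed by any generator. The vectors may have any length, and may depend on the times of earlier perturbations.

**Corollary 4.** *Assume the conditions of Theorem 1 and one of the following.*

1. *The perturbation times do not depend on $f$, and $B+\log_2(T+1)\le\Lambda$.*
2. *The perturbation condition is arbitrary but holds at most $K$ times, and $B+(K+1)\log_2(T+1)\le\Lambda$.*

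*Then there is an $f\in\mathcal F$ such that, for every seed, none of $x_0,\dots,x_T$ is a solution.*

*Proof.* Once the seed, the index $t$ and the set of perturbation times are fixed, $x_t$ is continuous in $f$. In the second case there are at most $(T+1)^K$ sets of times. Apply Theorem 1. ∎

For $d\ge N^3$, a fixed schedule with $B\le\Lambda/2$ therefore needs $d^{\Omega(N)}$ iterations. The same proof covers noise at every step (Jin et al., 2021), momentum, and step sizes that depend continuously on past gradients.

Algorithm 2 of Jin et al. (2017) triggers its perturbations by comparing the gradient norm with a threshold, and its analysis allows more than $N\log d$ of them. For that rule, our results bound coins and tests together, and do not bound the coins alone.

## 5 Proof Sketch for Theorem 1

We reduce the theorem to one lemma and then describe the construction behind it. Complete proofs are in Appendix A.

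### 5.1 Hiding the Solutions from a Crowd

Each potential solution is given an *address* in a torus of dimension $m=d^{\Omega(1)}$.

**Lemma 5** (informal). *For each probability measure $\nu$ on the torus there is a function $f_\nu\in\mathcal F$, continuous in $\nu$, with the following property. A small ball around the address of any solution of $f_\nu$ has $\nu$-mass at most $m^{-\Omega(N)}$.*

Suppose $M$ continuous rules together solve every $f_\nu$. Map $\nu$ to a measure on the addresses of their successful outputs, using a partition of unity to make this map continuous. At a Brouwer fixed point, some rule carries mass at least $1/M$, all of it near the address of a solution. Hence $M\ge m^{\Omega(N)}$.

### 5.2 Main Lemma: Building the Hard Family

We examine $\nu$ at $n=\Theta(N)$ geometrically shrinking scales. At scale $k$, a smooth function $q_k$ with values in $[0,1]$ measures whether an address is crowded relative to the threshold $m^{-k/2}$.

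Its key property is that an address that is uncrowded at scale $k-1$, but crowded at scale $k$, has a direction in which $q_k$ is strongly concave. Roughly, surrounding such an address in all $m$ directions takes mass $m\cdot m^{-k/2}$, and only $\sqrt m\cdot m^{-k/2}$ is nearby.

We cannot simply add the $q_k$, because their derivatives grow exponentially in $k$. Instead each scale gets its own block of variables, holding a magnified copy of the torus folded into a unit sphere. An uncrowded address in block $k-1$ pulls block $k$ from the origin to the same address. Negative curvature then forces block $k$ to be uncrowded at its own scale. Each block changes the function value by $O(1)$ in the units (1). Only adjacent blocks interact, so the smoothness constants do not depend on $n$.

## 6 Conclusion

Second-order stationarity requires $\Theta(\epsilon^{-3/2}\log d)$ coins and tests in high dimension, while a small gradient requires only logarithmically many.

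Three questions remain open. First, does the bound hold for coins alone if tests are free but only $d^{o(1)}$ gradients may be evaluated? Second, what is the right order when $d$ is comparable to $N$? Third, what happens for smaller function classes? Our hard functions involve exponentially large matrices and need not satisfy a uniform strict saddle condition. In particular, they do not rule out pseudorandom perturbations for efficiently computable objectives.

## References

- Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. NeurIPS, 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.
- P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS, 2023.
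- R.-A. Dragomir, X. Jiang, B. Sun, N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- W. Hoza, A. Klivans. Preserving randomness for adaptive algorithms. RANDOM, 2018.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. arXiv:1703.00887, 2017.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 2021.
- E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. NeurIPS, 2018.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity. arXiv:1704.04548, 2017.
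- S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
- E. Stoudenmire, D. Schwab. Supervised learning with tensor networks. NeurIPS, 2016.
- Y. Xu, R. Jin, T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. NeurIPS, 2018.
- C. Zhang, T. Li. Escape saddle points by a simple gradient-descent based algorithm. arXiv:2111.14069, 2021.
- H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

## A Detailed Proof of Main Theorem

We state two lemmas, derive Theorem 1 from them, and then prove them.

### A.1 General Framework

Let $\mathbb T=(\mathbb R/\pi\mathbb Z)^m$, with its flat metric. For a positive even integer $t$, define the unit vector

$$\Psi_t(z)=\bigotimes_{i=1}^m(\cos z_i,\sin z_i)^{\otimes t},\qquad z\in\mathbb T.$$

For a probability measure $\nu$ on $\mathbb T$ and $\theta>0$, define the moment matrix and the *crowding function* by

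$$R_t=\int\Psi_t\Psi_t^\top\,d\nu,\qquad q_{t,\theta}(z)=\Psi_t(z)^\top R_t(R_t+\theta I)^{-1}\Psi_t(z).$$

**Lemma 6** (Crowding). *The following hold for all $\nu,t,\theta$ and $z$.*

*(a) We have $0\le q_{t,\theta}\le1/(1+\theta)$ and $\|\nabla^jq_{t,\theta}\|\le Ct^{j/2}$ for $j=1,2,3$.*

*(b) If $q_{t,\theta}(z)\le1/2$, the closed ball of radius $1/(4\sqrt t)$ around $z$ has $\nu$-mass at most $5\theta$.*

*(c) Let $p\ge C$ be an integer, and let $m$ exceed a threshold depending only on $p$. If $q_{t,\theta}(z)\le3/4$ and $q_{pt,\theta/\sqrt m}(z)\ge1/4$, then*

$$\lambda_{\min}\big(\nabla^2q_{pt,\theta/\sqrt m}(z)\big)\le-pt/4.$$

**Lemma 7** (Lemma 5, formal). *There are an absolute constant $C_0$ and an absolute even integer $a$ with the following property. Put*

$$t_k=a^{2k+2},\qquad\theta_k=m^{-k/2},\qquad q_k=q_{t_k,\theta_k}.$$

*For $n\ge1$, $m\ge C_0$ and $d\ge C_0n^2m^8$, there are an open set $\mathcal O\subseteq\mathbb R^d$, a continuous map $Z:\mathcal O\to\mathbb T$, and for each $\nu$ a $C^\infty$ function $f_\nu$, such that:*

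1. *$f_\nu\in\mathcal F(C_0,1,C_0n)$.*
2. *$f_\nu$ depends on $\nu$ only through $\mathbf R(\nu)=(R_{t_1},\dots,R_{t_n})$. It and all its derivatives depend continuously on this tuple, uniformly on compact sets.*
3. *Every solution $X$ of $f_\nu$ lies in $\mathcal O$ and satisfies $q_n(Z(X))<1/4$.*

*Proof of Theorem 1.* Take $m=\lfloor d^{1/25}\rfloor$ and $n=\lfloor\min\{N/C_0,d^{1/3}\}\rfloor$. Then $n^2m^8\le d^{74/75}$. So for $d,\kappa,N$ large enough, Lemma 7 applies and every $f_\nu$ lies in $\mathcal F$.

Let $\mathcal K$ be the set of all tuples $\mathbf R(\nu)$. It is the convex hull of a compact set in a finite-dimensional space, hence compact and convex. Write $f_{\mathbf R}$ and $q_n^{\mathbf R}$ for the functions determined by $\mathbf R\in\mathcal K$.

Suppose the conclusion fails. Then for each $\mathbf R$ we can choose a label $s(\mathbf R)$ such that $A_{s(\mathbf R)}(f_{\mathbf R})$ is defined and is a solution. Let $\zeta(\mathbf R)$ be its image under $Z$. By parts 2 and 3 of Lemma 7, and the continuity of $A_s$ and $Z$, there is a radius $r(\mathbf R)>0$ such that for $\mathbf R'\in\mathcal K$:

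- (i) If $\|\mathbf R'-\mathbf R\|<r(\mathbf R)$, then $q_n^{\mathbf R'}(\zeta(\mathbf R))\le1/2$.
- (ii) If $\|\mathbf R'-\mathbf R\|<2r(\mathbf R)$ and $s(\mathbf R')=s(\mathbf R)$, then $\operatorname{dist}(\zeta(\mathbf R'),\zeta(\mathbf R))\le1/(4\sqrt{t_n})$.

Cover $\mathcal K$ by finitely many open balls with centers $\mathbf R_j$ and radii $r(\mathbf R_j)$. Let $(\alpha_j)$ be a continuous partition of unity subordinate to this cover. Define

$$\nu_{\mathbf S}=\sum_j\alpha_j(\mathbf S)\,\delta_{\zeta(\mathbf R_j)},\qquad\mathbf S\in\mathcal K.$$

The map $\mathbf S\mapsto\mathbf R(\nu_{\mathbf S})$ is continuous from $\mathcal K$ to itself. By Brouwer's theorem it has a fixed point $\mathbf S^*$.

Call $j$ active if $\alpha_j(\mathbf S^*)>0$. For some label, the active indices with that label have total weight at least $1/M$. Among them, choose $j$ with the largest radius. All their balls contain $\mathbf S^*$, so their centers are at distance less than $2r(\mathbf R_j)$ from $\mathbf R_j$. By (ii), $\nu_{\mathbf S^*}$ gives mass at least $1/M$ to the ball of radius $1/(4\sqrt{t_n})$ around $\zeta(\mathbf R_j)$.

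By (i), $q_n^{\mathbf S^*}(\zeta(\mathbf R_j))\le1/2$. Since $\mathbf S^*$ is a fixed point, $q_n^{\mathbf S^*}$ is the crowding function of $\nu_{\mathbf S^*}$ itself. Lemma 6(b) now gives $1/M\le5m^{-n/2}$. For $c$ small enough, this contradicts $M\le2^\Lambda$. ∎

### A.2 Main Lemma: Building the Hard Family

The construction needs a way to fold a magnified torus into a unit sphere and to read addresses back.

**Lemma 8** (Folding). *There is an absolute constant $\tau>0$ with the following property. For $m\ge2$ and even $L\ge2$, there is a smooth map $F$ from $\mathbb T$ to the unit sphere of $\mathbb R^D$, where $D\le Cm^8\log L$, with $\|\nabla^jF\|\le CL^j$ for $j\le4$.*

*For each $v$ with $\operatorname{dist}(v,F(\mathbb T))<3\tau$, the function $z\mapsto\|F(z)-v\|$ has a unique minimizer $\varphi(v)$. The map $\varphi$ is smooth, with $\|\nabla^j\varphi\|\le C/L$ for $j=1,2,3$. Moreover,*

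$$\operatorname{dist}(\varphi(v),z)\le C\|v-F(z)\|/L\quad\text{whenever }\|v-F(z)\|<3\tau.\tag{2}$$

*Proof of Lemma 7.* Let $a$ be a large even integer, and put $\delta=a^{-3}$. Until $a$ is fixed, the constants $C$ do not depend on it.

**Construction.** Put $L_k=a^k$, so that $\sqrt{t_{k-1}}=L_k$ and $\sqrt{t_k}=aL_k$. Let $F_k,\varphi_k,D_k$ be given by Lemma 8 for $L=L_k$. The variables are $X=(x_k,y_k)_{k=1}^n$, with $x_k\in\mathbb R^{D_k}$ and $y_k\in\mathbb R^m$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Define the gate and the address of block $k$ by

$$g_k=\big(1-\chi(\|x_k\|)\big)\,\chi\!\left(\frac{\operatorname{dist}(\hat x_k,F_k(\mathbb T))^2}{4\tau^2}\right),\qquad z_k=\varphi_k(\hat x_k)+\frac{y_k}{L_k},$$

with $g_k=0$ at $x_k=0$. The address is defined on an open neighborhood of the support of $g_k$. Products containing the factor $g_k$ are extended by zero, and are then smooth. Set

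$$w_1=F_1(0),\qquad w_{k+1}=g_k\,\chi(q_k(z_k))\,F_{k+1}(z_k).$$

Let $\sigma(x)=\chi(\|x\|/8)\,x$. Then $\sigma(x)=x$ for $\|x\|\le2$, $\|\sigma\|\le4$, and the first three derivatives of $\sigma$ are bounded by absolute constants. Let $C_\sigma\ge1$ be such a bound for $\|\nabla\sigma\|$. Choose a smooth $U:[0,\infty)\to[0,\infty)$ with $U(r)=r^2$ near zero and

$$\begin{aligned}&0\le U'\le\tfrac12\ \text{ on }[0,\delta],&&U'(r)=\tfrac12-\tfrac r4\ \text{ on }[\delta,1],\\&U'\ge\tfrac18\ \text{ on }[1,2],&&U'(r)=C_\sigma r\ \text{ on }[2,\infty).\end{aligned}$$

Up to a final rescaling, the hard function is

$$f(X)=\sum_{k=1}^nE_k,\qquad E_k=U(\|x_k\|)+\tfrac12\|y_k\|^2+a^{-3/2}g_kq_k(z_k)-\langle\sigma(x_k),w_k\rangle.$$

By Lemma 8, the first three derivatives of $g_k$ are at most $C$. On the support of $g_k$, those of $z_k$ are at most $C/L_k$. The $j$-th derivatives of $q_k$ and $F_{k+1}$ are at most $C(aL_k)^j$. The chain rule, applied in the variables $(x_k,y_k)$, therefore gives

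$$\|\nabla^j(g_kq_k(z_k))\|+\|\nabla^jw_{k+1}\|\le Ca^j,\qquad0\le j\le3.\tag{3}$$

**Location of the solutions.** Suppose $\|\nabla f(X)\|\le\delta$ and $\nabla^2f(X)\succeq-\delta I$. We show that $g_n=1$ and $q_n(z_n)<1/4$, provided $a$ and then $m$ are large enough.

*Step 1: if $\|w_k\|=1$, then $\|x_k\|>\delta$.* Otherwise $g_k$ vanishes near $x_k$, and $\sigma$ is the identity there. The gradient of $f$ in $x_k$ is then $-w_k$ plus a vector of norm at most $1/2$. Its norm exceeds $\delta$, a contradiction.

In particular $\|x_1\|>\delta$. From now on, let $k$ be the largest index with $\|x_k\|>\delta$, and put $r=\|x_k\|$.

*Step 2: $1\le r<2$.* Apart from $E_k$, the only term involving $(x_k,y_k)$ is $-\langle\sigma(x_{k+1}),w_{k+1}\rangle$, which is absent if $k=n$. Since $\|x_{k+1}\|\le\delta$, (3) bounds its gradient and Hessian in these variables by $Ca^2\delta=C/a$. Thus, as a function of $(x_k,y_k)$,

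$$\|\nabla E_k\|\le C/a,\qquad\nabla^2E_k\succeq-(C/a)I.\tag{4}$$

Using (3) for the third term of $E_k$, we get

$$\|U'(r)\hat x_k-\nabla\sigma(x_k)^\top w_k\|\le Ca^{-1/2},\qquad\|y_k\|\le Ca^{-1/2}.\tag{5}$$

If $r\ge2$, the first norm is at least $2C_\sigma-C_\sigma\ge1$, which is impossible.

If $\delta<r<1$, move $x_k$ along its ray. Both $\hat x_k$ and $z_k$ stay constant, and the last term of $E_k$ is linear. The second derivative of $E_k$ along the ray is therefore at most $-1/4+Ca^{-3/2}$, contradicting (4).

*Step 3: $g_k=1$ and $q_{k-1}(z_k)\le3/4$.* Now $\nabla\sigma(x_k)=I$ and $U'(r)\ge1/8$. By (5), $w_k\ne0$ and $\|\hat x_k-\hat w_k\|\le Ca^{-1/2}$.

Because $w_k\ne0$, the address $z_{k-1}$ is defined, $\hat w_k=F_k(z_{k-1})$, and $q_{k-1}(z_{k-1})\le1/2$. For $k=1$ these statements hold with $z_0=0$, by Lemma 6(a) and $\theta_0=1$.

For large $a$ we have $Ca^{-1/2}\le\tau$, so $g_k=1$. By (2) and (5),

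$$\operatorname{dist}(z_k,z_{k-1})\le Ca^{-1/2}/L_k.$$

Since $q_{k-1}$ is $CL_k$-Lipschitz, $q_{k-1}(z_k)\le3/4$.

*Step 4: $q_k(z_k)<1/4$ and $k=n$.* Suppose $q_k(z_k)\ge1/4$. Lemma 6(c), with $p=a^2$, gives $\lambda_{\min}(\nabla^2q_k(z_k))\le-a^2L_k^2/4$. The Hessian of $E_k$ in $y_k$ is

$$I+a^{-3/2}L_k^{-2}\nabla^2q_k(z_k).$$

It has an eigenvalue at most $1-\sqrt a/4$, contradicting (4). Hence $q_k(z_k)<1/4$.

If $k<n$, it follows that $\|w_{k+1}\|=1$. Step 1 then contradicts the choice of $k$. So $k=n$.

**Smoothness and rescaling.** Fix $a$ large enough for these steps. The function $U(\|x\|)$ is quadratic near the origin and for $\|x\|\ge2$, so its second and third derivatives have dimension-free bounds. By (3), the same is true of each $E_k$. For a unit direction $u=(u_1,\dots,u_n)$, with $u_0=0$, and for $j=2,3$,

$$|\partial_u^jf|\le C\sum_k\big(\|u_{k-1}\|^2+\|u_k\|^2\big)^{j/2}\le2C.$$

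Thus $\|\nabla^2f\|,\|\nabla^3f\|\le C_1$ for an absolute $C_1\ge1$. Also $f(0)=0$ and $f\ge-4n$.

Put $b=C_1/\delta$ and $f_\nu(X)=(b^2/\delta)f(X/b)$. Then $f_\nu\in\mathcal F(b,1,4nb^2/\delta)$. If $X$ is a solution of $f_\nu$, then $X/b$ satisfies the hypotheses of Steps 1–4.

Let $Z(X)=z_n(X/b)$, and let $\mathcal O$ be its open domain. Neither depends on $\nu$. There are at most $Cn^2m^8$ variables, and we let $f_\nu$ ignore any remaining coordinates. This proves parts 1 and 3. Part 2 holds because the formula for $f$ is jointly smooth in $X$ and the positive semidefinite matrices $R_{t_k}$. ∎

### A.3 Properties of the Crowding Function

*Proof of Lemma 6.* Let $\omega\in\mathbb Z^m$ have independent coordinates, each a sum of $t$ independent uniform signs. Then

$$\langle\Psi_t(z),\Psi_t(z')\rangle=\prod_i\cos^t(z_i-z_i')=\mathbb E\,e^{\mathrm i\langle\omega,z-z'\rangle}.\tag{6}$$

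Differentiating (6) on the diagonal gives, for unit $u$,

$$\|\partial_u^j\Psi_t\|^2=\mathbb E\langle\omega,u\rangle^{2j}\le(2j-1)!!\,t^j,\qquad\langle\partial_i\Psi_t,\partial_{i'}\Psi_t\rangle=t\,\mathbf 1_{i=i'},\tag{7}$$

$$\Big\|\frac1m\sum_i\partial_i^2\Psi_t+t\Psi_t\Big\|^2=\operatorname{Var}\Big(\frac{\|\omega\|^2}m\Big)\le\frac{2t^2}m.\tag{8}$$

The inequality in (7) is Khintchine's.

**Part (a).** Since $0\preceq R_t\preceq I$, the matrix $R_t(R_t+\theta I)^{-1}$ lies between $0$ and $I/(1+\theta)$. The derivative bounds follow from (7) and the product rule.

**Part (b).** Define a norm by $\|v\|_*^2=\theta\,v^\top(R_t+\theta I)^{-1}v$. Then $\|v\|_*\le\|v\|$ and $\|\Psi_t(z)\|_*^2=1-q_{t,\theta}(z)$.

Suppose the ball has mass $\mu>0$, and let $\bar v$ be the $\nu$-average of $\Psi_t$ over it. We have $R_t\succeq\mu\bar v\bar v^\top$, so $\|\bar v\|_*^2\le\theta/\mu$. By (7), $\Psi_t$ is $\sqrt t$-Lipschitz, so $\|\Psi_t(z)-\bar v\|\le1/4$. Therefore

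$$1/\sqrt2\le\|\Psi_t(z)\|_*\le1/4+\sqrt{\theta/\mu},$$

which gives $\mu\le5\theta$.

**Part (c).** Identify $\Psi_{pt}$ with $\Psi_t^{\otimes p}$ by reordering tensor factors. Write $\Psi=\Psi_t(z)$ and $\Phi=\Psi_{pt}(z)$; all derivatives are taken at $z$.

Let $P$ project onto the eigenspaces of $R_t$ with eigenvalue at most $7\theta$, and put $\Psi_\perp=(I-P)\Psi$. Then $\frac78\|\Psi_\perp\|^2\le q_{t,\theta}(z)\le\frac34$, so $\|\Psi_\perp\|^2\le6/7$.

Split $\partial_i\Phi=e_i+h_i$, where

$$e_i=\sum_{j=1}^p\Psi_\perp^{\otimes(j-1)}\otimes\partial_i\Psi\otimes\Psi_\perp^{\otimes(p-j)},\qquad\|e_i\|^2\le p^2t\,(6/7)^{p-1}.$$

For any $z'\in\mathbb T$, with $\Psi'=\Psi_t(z')$,

$$\langle h_i,\Psi'^{\otimes p}\rangle=p\,\langle\partial_i\Psi,\Psi'\rangle\Big(\langle\Psi,\Psi'\rangle^{p-1}-\langle\Psi_\perp,\Psi'\rangle^{p-1}\Big).$$

Both inner products in the parentheses lie in $[-1,1]$. The difference of their powers is thus at most $p\,|\langle P\Psi,\Psi'\rangle|$ in absolute value. By (7) and Bessel's inequality, $\sum_i\langle\partial_i\Psi,\Psi'\rangle^2\le t$. Squaring, summing over $i$ and integrating against $\nu$ gives

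$$\sum_ih_i^\top R_{pt}h_i\le p^4t\,(P\Psi)^\top R_t(P\Psi)\le7p^4t\theta.$$

Let $q=q_{pt,\theta/\sqrt m}$, so that $q(z)=\Phi^\top Q\Phi$ with $Q=R_{pt}(R_{pt}+\theta m^{-1/2}I)^{-1}$. We have $0\preceq Q\preceq I$ and $Q\preceq(\sqrt m/\theta)R_{pt}$. Applying the first bound to $e_i$ and the second to $h_i$,

$$\frac1m\sum_i(\partial_i\Phi)^\top Q\,\partial_i\Phi\le2p^2t\,(6/7)^{p-1}+\frac{14p^4t}{\sqrt m}.$$

Now $\partial_i^2q=2(\partial_i\Phi)^\top Q\,\partial_i\Phi+2\Phi^\top Q\,\partial_i^2\Phi$. Using (8) with $pt$ in place of $t$, we obtain

$$\frac{\operatorname{tr}\nabla^2q(z)}m\le pt\left[4p\,(6/7)^{p-1}+\frac{28p^3+2\sqrt2}{\sqrt m}-2q(z)\right].$$

For $p$ large and then $m$ large, the first two terms in brackets total at most $1/4$. Since $q(z)\ge1/4$, the average eigenvalue is at most $-pt/4$. ∎

### A.4 Folding the Torus

*Proof of Lemma 8.* Draw $\omega_1,\dots,\omega_J$ independently from the distribution in (6) with $t=L^2$, where $J=\lceil Cm^8\log L\rceil$. Their coordinates are even integers, so

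$$F(z)=J^{-1/2}\big(e^{\mathrm i\langle\omega_l,z\rangle}\big)_{l\le J}\in\mathbb C^J=\mathbb R^{2J}$$

maps $\mathbb T$ to the unit sphere. It satisfies $\|\partial_u^jF\|^2=J^{-1}\sum_l\langle\omega_l,u\rangle^{2j}$.

**Derivatives.** We have $\mathbb E\|\omega/L\|^{16}\le Cm^8$. By Chebyshev's inequality, with probability at least $3/4$ the empirical means of $(\omega/L)^{\otimes2}$ and $(\omega/L)^{\otimes8}$ are both within $1/2$ of their expectations in Frobenius norm. On this event, (7) and Jensen's inequality give, for all $z$ and all unit $u$,

$$\|\partial_uF\|^2\ge L^2/2,\qquad\|\partial_u^jF\|\le CL^j\quad(j\le4).\tag{9}$$

**Separation.** The distance $\|F(z)-F(z')\|$ depends only on $z-z'$. So take $z'=0$ and $z\in[-\pi/2,\pi/2]^m$. By (9) and Taylor's theorem, there is an absolute $c_0>0$ such that $\|F(z)-F(0)\|\ge L\|z\|/2$ whenever $\|z\|\le c_0/L$.

For $\|z\|\ge c_0/L$, consider $S(z)=\|F(z)-F(0)\|^2$, an average of $J$ independent variables in $[0,4]$. By (6) and the inequality $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$,

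$$\mathbb E\,S(z)\ge2\big(1-e^{-c_0^2/2}\big)=:4c_1.$$

Fix a $(c/L)$-net of this set of $z$, with at most $(CL\sqrt m)^m$ points. Since $J\ge Cm\log(mL)$, Hoeffding's inequality gives $S\ge2c_1$ on the net with probability at least $3/4$. Under (9), $S$ is $CL$-Lipschitz. Hence $S\ge c_1$ on the whole set if $c$ is small enough.

Fix an outcome for which both events hold. Then

$$\|F(z)-F(z')\|\ge c\min\{1,L\operatorname{dist}(z,z')\}.\tag{10}$$

**Reading addresses.** Let $\operatorname{dist}(v,F(\mathbb T))<3\tau$, and put $W(z)=\frac12\|F(z)-v\|^2$. For small $\tau$, (10) shows that any two minimizers of $W$ are within distance $C\tau/L$. Within that distance of a minimizer we have $\|F-v\|\le C\tau$. By (9), in this region,

$$\nabla^2W=\nabla F^\top\nabla F+\langle F-v,\nabla^2F\rangle\succeq(1/2-C\tau)L^2I\succeq(L^2/4)I.$$

The minimizer $\varphi(v)$ is therefore unique. It is continuous in $v$ by compactness, and smooth by the implicit function theorem applied to

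$$\nabla F(\varphi(v))^\top\big(F(\varphi(v))-v\big)=0.$$

In the rescaled variable $Lz$, the first four derivatives of $F$ and the inverse Hessian of $W$ are bounded by absolute constants. Differentiate the last identity one, two and three times. Each derivative of $L\varphi$ equals the inverse Hessian applied to a bounded number of terms, built from $F-v$, those derivatives of $F$, and lower derivatives of $L\varphi$. Hence $\|\nabla^j\varphi\|\le C/L$ for $j=1,2,3$.

Finally, $\|F(\varphi(v))-F(z)\|\le2\|v-F(z)\|$, so (2) follows from (10). ∎

## B Analysis of the Matching Algorithm

*Proof of Theorem 3.* A 4-wise independent sign vector costs $4\lceil\log_2d\rceil$ coins: evaluate a random polynomial of degree at most three at $d$ points of the field with $2^{\lceil\log_2d\rceil}$ elements, and keep one bit of each value. The counts of coins and gradients follow, since $N\kappa=\ell\Delta/\epsilon^2$.

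For unit $v$ we have $\|\eta\tilde H(v)\|\le1/2$, so Step 3 never normalizes zero. For fixed coins, the output is therefore continuous in $f$.

Fix a round and let $H=\nabla^2f(\bar x_j)$. For unit $v$, $\|\tilde H(v)-Hv\|\le h/2$. Hence $\alpha\ge-v^\top Hv-h$, and $\alpha>0$ implies $v^\top Hv\le-\alpha$. The random sign cancels the linear Taylor term, so Step 4 decreases $f$ in expectation by at least $\alpha^3/2-\alpha^3/6=\alpha^3/3$.

Step 1 decreases $f$ by at least $\frac\eta2\sum_t\|g_t\|^2$, where the $g_t$ are the gradients it uses. So neither step increases $f$ in expectation. If $\bar x_j$ is not a solution, one of two cases holds.

**Case $\lambda_{\min}(H)\ge-1$ and $\|\nabla f(\bar x_j)\|>1$.** We claim that Step 1 decreased $f$ by at least $10^{-3}$. Suppose it did not. Since $1\le\eta T_1\le3/2$, Cauchy–Schwarz shows that its path has length at most $1$.

Then $\nabla^2f\succeq-2I$ along the path, so each step multiplies the gradient norm by at most $1+2\eta$. Every $g_t$ therefore has norm at least $e^{-2\eta T_1}\ge e^{-3}$. The decrease is at least $e^{-6}/2>10^{-3}$, a contradiction.

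**Case $\lambda_{\min}(H)<-1$.** Let $G=I-\eta H\succeq0$. Its top eigenvalue $\lambda$ exceeds $1+\eta$; let $e$ be a corresponding unit eigenvector. By 4-wise independence, $d\langle\xi,e\rangle^2$ has mean $1$ and second moment at most $3$. The Paley–Zygmund inequality gives $|\langle\xi,e\rangle|\ge1/\sqrt{2d}$ with probability at least $1/12$. Assume this event.

The final $v$ equals $\hat u_{T_2}$ for a sequence with $u_0=\xi$ and $\|u_{t+1}-Gu_t\|\le\frac{\eta h}2\|u_t\|$. By induction,

$$\|u_{T_2}-G^{T_2}\xi\|\le(\lambda+\eta h/2)^{T_2}-\lambda^{T_2}\le\beta\lambda^{T_2}.$$

In particular $\|u_{T_2}\|\ge\lambda^{T_2}/(2\sqrt d)$. The component of $G^{T_2}\xi$ in the eigenspaces of $H$ with eigenvalue at least $-1/2$ has norm at most

$$(1+\eta/2)^{T_2}\le e^{-\eta T_2/3}\lambda^{T_2}\le\beta\lambda^{T_2}.$$

The corresponding component of $v$ thus has norm at most $4\beta\sqrt d=1/(25\sqrt\kappa)$. It follows that $v^\top Hv\le-0.49$, and so $\alpha\ge1/3$. The expected decrease in Step 4 is at least $\frac1{12}\cdot\frac1{81}>10^{-3}$.

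The total expected decrease over all rounds is at most $N$. Hence the expected number of $j$ for which $\bar x_j$ is not a solution is at most $1000N\le J/3$. A uniformly random $\bar x_j$ is a solution with probability at least $2/3$. ∎
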